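\documentclass{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand\reals{\mathbb{R}}
\newcommand\R{\mathsf{R}}
\newcommand\T{\mathsf{T}}
\newcommand\EXP{\mathbb{E}}
\newcommand\F{\mathcal{F}}

\begin{document}
\title{Renewal Monte Carlo revisited:\\ A Moreau envelope based proof of convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short, self-contained proof of the convergence
theorem for Renewal Monte Carlo (RMC), the reinforcement learning algorithm of
Subramanian and Mahajan. The proof rests on two observations. First, every
sufficiently tight Moreau envelope of the performance converges along the
iterates. Second, these envelopes approximate the performance uniformly, so
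the performance converges too. The gap between an envelope and the performance
then has a limit, which must be zero, and this is stationarity. No
differential equation, noise averaging, or level crossing argument is needed,
and projection onto any closed convex set is covered. We assume only the
conditions that the original proof invokes. The original statement needs two
corrections: the gradient need not vanish at a boundary limit point, and the
iterates may approach a connected set of stationary points rather than a
single point. We conclude with examples showing that neither correction can be
avoided.
\end{abstract}

\section{Introduction}

Policy gradient algorithms improve a parameterized policy using noisy
estimates of an ascent direction. In Renewal Monte Carlo (RMC), proposed by
Subramanian and Mahajan~\cite{SM}, this direction is a positive multiple of
the performance gradient and is estimated from the cycles between visits to a
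start state. Their main result~\cite[Theorem~1]{SM} asserts that the estimate
is unbiased, that the projected iterates converge almost surely, and that the
gradient tends to zero. For convergence, they cite a general
theorem on stochastic approximation~\cite[Ch.~2, Theorem~2]{Borkar}.

Proofs of such results are of two kinds: ODE arguments and direct arguments.
The theorem cited in~\cite{SM} is of the first kind. It compares the
interpolated iterates with a differential equation and shows that they
approach a compact connected internally chain transitive set. Identifying that
set with stationary points takes another argument, usually under a condition
on the critical values~\cite{Benaim}. Projection needs its own
treatment~\cite{BM}.

Direct arguments go back at least to Bertsekas and Tsitsiklis~\cite{BT}. The
simplest that we know are those of Orabona~\cite{Orabona}, without projection,
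and of Li and Milzarek~\cite{LM}, which allows projection. Both start with a
descent inequality, which gives $\sum_m \alpha_m D(\theta_m)<\infty$ for the
learning rates $\alpha_m$ and some measure $D$ of non-stationarity. This only
shows that $\liminf_m D(\theta_m)=0$, and three more ingredients are used to
get a limit. First, a gradient (of the objective or of its Moreau envelope)
must be Lipschitz. Second, an additional martingale controls the noise
accumulated over long intervals. Third, an argument on those intervals rules
out repeated crossings between two levels.

In this paper, we replace these three ingredients by one fact: \emph{a uniform
limit of convergent sequences is convergent}. We apply the descent inequality
to a whole family of Moreau envelopes instead of just one. It follows that
$D(\theta_m)$ is a difference of two convergent sequences, so its lower limit
is its limit. The only limit theorem we use from probability is Doob's: a
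nonnegative supermartingale converges almost surely to a finite limit.

Read literally, \cite[Theorem~1]{SM} is false, even under the conditions
invoked in its proof (see Sec.~\ref{sec:examples}). We prove the corrected
statement under those same conditions. It identifies exactly when the gradient
tends to zero, which is always the case without projection, and it gives
convergence to a point when, for example, the stationary points are isolated.

Several parts of the argument are known. The use of the Moreau envelope as a
Lyapunov function, and the one-step computation behind~\eqref{eq:drift}, are
due to Davis and Drusvyatskiy~\cite{DD}. Almost sure results for a single
envelope appear in~\cite{AD,LM}, and the supermartingale is built as
in~\cite{RS}. Almost sure stationarity of projected stochastic gradient
descent is proved in~\cite[Corollary~3.6]{LM}, which also covers composite
objectives that we do not consider. Our contribution is Step~2 of the proof,
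which we have not seen elsewhere, together with a form of the envelope
inequality that absorbs the renewal factor.

\section{Convergence of the RMC Algorithm}\label{sec:main}

We use the model of~\cite{SM}. A Markov decision process (MDP) starts in state
$s_0$, earns rewards $R_t$, and has discount factor $\gamma\in(0,1)$.
Time-homogeneous Markov policies $\pi_\theta$ are indexed by a closed convex
set $\Theta\subseteq\reals^d$. Under each of them, $\sum_t\gamma^t|R_t|$ is
integrable and the first return time $\tau\ge1$ to $s_0$ is almost surely
finite. The performance is
$J_\theta=\EXP_\theta[\sum_{t\ge0}\gamma^tR_t]$. The discounted reward and
discounted time of a cycle are
\[
  \R_\theta=\EXP_\theta\Big[\sum_{t<\tau}\gamma^tR_t\Big]
  \quad\text{and}\quad
  \T_\theta=\EXP_\theta\Big[\sum_{t<\tau}\gamma^t\Big]\ge 1.
\]
As in~\cite{SM}, both are taken to be differentiable in $\theta$. Define
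\[
  f(\theta)=\R_\theta/\T_\theta
  \quad\text{and}\quad
  H_\theta=\T_\theta\nabla\R_\theta-\R_\theta\nabla\T_\theta .
\]
The following identity is from~\cite{SM}; we include its proof.

\begin{proposition}[Renewal Relationship]\label{prop:renewal}
  $J_\theta=f(\theta)/(1-\gamma)$ and $\nabla f(\theta)=H_\theta/\T_\theta^2$.
\end{proposition}
\begin{proof}
  The strong Markov property at $\tau$ gives
  $J_\theta=\R_\theta+\EXP_\theta[\gamma^\tau]J_\theta$, and summing the
  geometric series gives $1-\EXP_\theta[\gamma^\tau]=(1-\gamma)\T_\theta$.
  This proves the first identity. The second is the quotient rule.
\end{proof}

Starting from a fixed $\theta_0\in\Theta$, RMC computes
\begin{align}
  \widehat H_m&=\widehat\T_m\widehat\nabla\R_m-\widehat\R_m\widehat\nabla\T_m,
  \notag\\
  \theta_{m+1}&=[\theta_m+\alpha_m\widehat H_m]_\Theta,\label{eq:update}
\end{align}
where $[\cdot]_\Theta$ is the Euclidean projection. Since $\Theta$ is convex,
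\begin{equation}\label{eq:proj}
  \|y-[x]_\Theta\|\le\|y-x\|,\qquad y\in\Theta,\ x\in\reals^d.
\end{equation}
Let $\F_m$ be the history before iteration $m$ and write
$\EXP_m=\EXP[\,\cdot\mid\F_m]$. The hypothesis of~\cite[Theorem~1]{SM} is:
\begin{itemize}
  \item[(U)] Given $\F_m$, the estimators $\widehat\R_m$, $\widehat\T_m$,
    $\widehat\nabla\R_m$, $\widehat\nabla\T_m$ have means $\R_{\theta_m}$,
    $\T_{\theta_m}$, $\nabla\R_{\theta_m}$, $\nabla\T_{\theta_m}$, and the two
    factors in each product in $\widehat H_m$ are independent.
\end{itemize}
The proof in~\cite{SM} also relies on conditions (A1)--(A4)
of~\cite[Ch.~2]{Borkar}. We need them in the following slightly weaker form.
\begin{itemize}
  \item[(A1)] $H$ is Lipschitz on bounded subsets of $\Theta$.
  \item[(A2)] The constants $\alpha_m>0$ satisfy $\sum_m\alpha_m=\infty$ and
    $\sum_m\alpha_m^2<\infty$.
  \item[(A3)] $\EXP_m\|\widehat H_m-H_{\theta_m}\|^2\le\kappa(1+\|\theta_m\|^2)$
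    for a constant~$\kappa$.
  \item[(A4)] $\sup_m\|\theta_m\|<\infty$ almost surely.
\end{itemize}

Let $K\subseteq\Theta$ be a nonempty closed convex set on which $f$ is bounded
above and $H$ is $L$-Lipschitz. For $\lambda>L$, define the (upper) Moreau
envelope and its gap by
\begin{equation}\label{eq:envelope}
  f_\lambda(\theta)=\max_{y\in K}\big\{f(y)-\lambda\|y-\theta\|^2\big\},
  \quad D_\lambda=f_\lambda-f .
\end{equation}
The maximum is attained because $f$ is continuous and bounded above on $K$.

\begin{proposition}[Envelope Gap]\label{prop:gap}
  If $\theta\in K$ and $y$ attains the maximum in~\eqref{eq:envelope}, then
  \begin{align*}
    0\le D_\lambda(\theta)
    &\le\langle H_\theta,y-\theta\rangle-(\lambda-L)\|y-\theta\|^2\\
    &\le\frac{\|H_\theta\|^2}{4(\lambda-L)} .
  \end{align*}
\end{proposition}
\begin{proof}
  Since $\theta$ is a candidate in~\eqref{eq:envelope}, we have
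  $D_\lambda(\theta)\ge0$, and so $f(y)\ge f(\theta)$. By the mean value
  theorem, for some $z$ on the segment from $\theta$ to $y$,
  \begin{align*}
    f(y)-f(\theta)&=\langle H_z,y-\theta\rangle/\T_z^2
    \stackrel{(a)}{\le}\langle H_z,y-\theta\rangle\\
    &\le\langle H_\theta,y-\theta\rangle+L\|y-\theta\|^2,
  \end{align*}
  where $(a)$ holds because the left side is nonnegative and $\T_z\ge1$.
  Subtracting $\lambda\|y-\theta\|^2$ gives the second inequality of the
  proposition, and completing the square gives the third.
\end{proof}

Call $\theta\in\Theta$ \emph{stationary} if
$\langle\nabla J_\theta,y-\theta\rangle\le0$ for all $y\in\Theta$. Say that the
gradient \emph{points outward} at $\theta$ if $\nabla J_\theta$ is not in the
tangent cone, which is the closure of $\{t(y-\theta):t\ge0,\ y\in\Theta\}$.
This can happen only on the boundary of~$\Theta$.

\begin{theorem}\label{thm:main}
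  Under \textup{(U)}, $\widehat H_m$ is an unbiased estimator of
  $H_{\theta_m}$. If \textup{(A1)--(A4)} also hold, then almost surely:
  \begin{enumerate}
    \item[\textup{(i)}] $J_{\theta_m}$ converges, and every limit point of
      $\{\theta_m\}$ is stationary.
    \item[\textup{(ii)}] $\nabla J_{\theta_m}\to0$ if and only if there is no
      limit point at which the gradient points outward. In particular,
      $\nabla J_{\theta_m}\to0$ if $\Theta=\reals^d$ or if all limit points
      are interior.
    \item[\textup{(iii)}] $\theta_m$ converges to a compact connected set of
      stationary points. In particular, it converges to a point if the set of
      stationary points is totally disconnected (e.g., countable).
  \end{enumerate}
\end{theorem}
\begin{proof}
  By (U), the conditional mean of each product in $\widehat H_m$ is the
  product of the conditional means. So $\EXP_m\widehat H_m=H_{\theta_m}$.

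  Fix an integer $n\ge\|\theta_0\|$. Let
  $K=\{\theta\in\Theta:\|\theta\|\le n\}$ and
  $\nu=\inf\{m:\theta_m\notin K\}$. By (A1) and (A3), there are constants $L$
  and $C$ such that $H$ is $L$-Lipschitz on $K$ and
  \begin{equation}\label{eq:C}
    \|H_{\theta_m}\|^2\le\EXP_m\|\widehat H_m\|^2\le C
    \quad\text{on }\{m<\nu\}.
  \end{equation}

  \emph{Step 1: Every envelope converges.}
  Fix $\lambda>L$. For each $y\in K$, \eqref{eq:update}--\eqref{eq:envelope}
  give
  \[
    f_\lambda(\theta_{m+1})\ge f(y)-\lambda\|y-\theta_m-\alpha_m\widehat H_m\|^2 .
  \]
  Hence, almost surely on $\{m<\nu\}$,
  \begin{align*}
    \EXP_m f_\lambda(\theta_{m+1})&\ge f(y)-\lambda\|y-\theta_m\|^2\\
    &\quad+2\lambda\alpha_m\langle H_{\theta_m},y-\theta_m\rangle
    -\lambda C\alpha_m^2 .
  \end{align*}
  The right side is continuous in $y$ and $K$ is separable, so this holds for
  all $y\in K$ at once. Choose $y$ to attain $f_\lambda(\theta_m)$. By
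  Proposition~\ref{prop:gap},
  \begin{equation}\label{eq:drift}
    \EXP_m f_\lambda(\theta_{m+1})\ge f_\lambda(\theta_m)
    +2\lambda\alpha_mD_\lambda(\theta_m)-\lambda C\alpha_m^2 .
  \end{equation}
  For $m\le\nu$, put
  \[
    Z_m=\Big[\sup_K f-f_\lambda(\theta_m)\Big]
    +2\lambda\sum_{k<m}\alpha_kD_\lambda(\theta_k)
    +\lambda C\sum_{k\ge m}\alpha_k^2 .
  \]
  All three terms are nonnegative and $Z_0$ is a finite constant.
  By~\eqref{eq:drift}, $Z_{m\wedge\nu}$ is a nonnegative supermartingale, so
  it converges almost surely. On $\{\nu=\infty\}$, the second term is then
  nondecreasing and bounded, and the third tends to zero. Thus, almost surely
  on $\{\nu=\infty\}$, for every integer $\lambda>L$,
  \begin{equation}\label{eq:two}
    f_\lambda(\theta_m)\text{ converges}
    \quad\text{and}\quad
    \sum_m\alpha_mD_\lambda(\theta_m)<\infty .
  \end{equation}

  \emph{Step 2: The gap vanishes.}
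  Fix such a sample path. By Proposition~\ref{prop:gap} and~\eqref{eq:C},
  \[
    \sup_m|f_\lambda(\theta_m)-f(\theta_m)|\le\frac{C}{4(\lambda-L)}
    \xrightarrow[\lambda\to\infty]{}0 .
  \]
  So $\{f(\theta_m)\}$ is a uniform limit of convergent sequences, and it
  converges. Now fix an integer $\lambda>L$. The sequence
  $D_\lambda(\theta_m)=f_\lambda(\theta_m)-f(\theta_m)$ converges. Its limit
  is zero, by~\eqref{eq:two} and $\sum_m\alpha_m=\infty$.

  \emph{Step 3: The three conclusions.}
  Let $\theta^*$ be a limit point and $y\in K$. Passing to the limit in
  $f(y)-\lambda\|y-\theta_m\|^2-f(\theta_m)\le D_\lambda(\theta_m)$ gives
  \[
    f(y)-f(\theta^*)\le\lambda\|y-\theta^*\|^2 .
  \]
  Replace $y$ by $\theta^*+t(y-\theta^*)$, divide by $t$, and let
  $t\downarrow0$ to get $\langle\nabla f(\theta^*),y-\theta^*\rangle\le0$. By
  (A4), almost every path has $\nu=\infty$ for all large $n$, and the sets $K$
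  exhaust $\Theta$. As $J=f/(1-\gamma)$, this proves~(i).

  At a stationary point, the gradient has nonpositive inner product with every
  vector of the tangent cone. So it lies in that cone if and only if it is
  zero. Since $\nabla J=H/((1-\gamma)\T^2)$ is continuous and $\{\theta_m\}$
  is bounded, (ii) follows.

  Finally, \eqref{eq:proj} and~\eqref{eq:C} give
  $\EXP\sum_{m<\nu}\|\theta_{m+1}-\theta_m\|^2\le C\sum_m\alpha_m^2$ for each
  $n$, so $\theta_{m+1}-\theta_m\to0$ almost surely. The rest is a classical
  observation of Ostrowski. A bounded sequence approaches its compact set of
  limit points. Suppose that set splits into two nonempty compact parts at
  distance $3\varepsilon>0$. Eventually every iterate is within $\varepsilon$
  of a part and every step is shorter than $\varepsilon$. The iterates then
  stay near one part only, a contradiction. This proves~(iii).
\end{proof}

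\begin{remark}
  The proof estimates $\theta_k-\theta_m$ only for $k=m+1$, which is why the
  projection costs nothing beyond~\eqref{eq:proj}. It does not use uniqueness
  of the maximizer in~\eqref{eq:envelope}, differentiability of $f_\lambda$,
  or Lipschitz continuity of $\nabla J$.
\end{remark}

\begin{remark}
  Conditions (A1), (A3) and (A4) are asserted in~\cite{SM} without
  verification. They hold for a finite MDP with compact $\Theta$, a positive
  $C^2$ policy (such as a soft-max), and the likelihood ratio estimators
  of~\cite{SM}. Indeed, let $Q_\theta$ be the transition matrix with column
  $s_0$ set to zero, and let $r_\theta$ be the vector of mean rewards. Then
  $\R_\theta$ and $\T_\theta$ are the $s_0$ entries of
  $(I-\gamma Q_\theta)^{-1}r_\theta$ and $(I-\gamma Q_\theta)^{-1}\mathbf 1$,
  so $H$ is $C^1$. The estimator $\widehat\nabla\R_m$ averages terms
  $\sum_{\sigma\le t<\tau}\gamma^tR_t\Lambda_\sigma$, where the scores
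  $\Lambda_\sigma=\nabla\log\pi_\theta(A_\sigma|S_\sigma)$ are bounded. Since
  $\sum_t(t+1)\gamma^t<\infty$, it is uniformly bounded, and so are the other
  three estimators.
\end{remark}

\section{RMC with Unbounded Iterates}

The direct proofs in~\cite{BT,Orabona,LM} use global bounds in place of~(A4).
Our argument can do so as well.

\begin{theorem}\label{thm:unbounded}
  Let $\Theta=\reals^d$ and assume \textup{(U)} and \textup{(A2)}. Suppose $J$
  is bounded, $H$ is $L$-Lipschitz on $\reals^d$, and
  $\EXP_m\|\widehat H_m-H_{\theta_m}\|^2\le\kappa$. Then, almost surely,
  $J_{\theta_m}$ converges and $\nabla J_{\theta_m}\to0$.
\end{theorem}
\begin{proof}
  Take $K=\reals^d$, an integer $\lambda>L$, and $0<t<1/\lambda$. Use the
  candidate $y=\theta+tH_\theta$ in~\eqref{eq:envelope}. For $z$ between
  $\theta$ and $y$, we have
  $\langle H_z,H_\theta\rangle\ge(1-Lt)\|H_\theta\|^2$ and
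  $\T_z\le1/(1-\gamma)$. So the mean value theorem gives
  \[
    D_\lambda(\theta)\ge t\big[(1-\gamma)^2(1-Lt)-\lambda t\big]\|H_\theta\|^2 .
  \]
  Fix $t$ so small that the bracket is positive. Since
  $D_\lambda\le\sup f-\inf f$, $H$ is bounded, and~\eqref{eq:C} holds with
  $\nu=\infty$. Steps~1 and~2 now apply unchanged. They show that
  $f(\theta_m)$ converges and $D_\lambda(\theta_m)\to0$. Hence
  $\|\nabla J_{\theta_m}\|\le\|H_{\theta_m}\|/(1-\gamma)\to0$.
\end{proof}

\section{Counterexamples}\label{sec:examples}

We give two examples to show that the qualifications in (ii) and (iii) of
Theorem~\ref{thm:main} cannot be dropped. In both, the MDP has one state and
two actions $\pm2$, and the reward equals the action. The set $\Theta$ is
compact, and $\pi_\theta$ chooses $+2$ with probability
$\frac12+\frac14g(\theta)$, where $g$ is $C^\infty$ and $|g|<2$ on $\Theta$.
Then $\T_\theta=1$, $\R_\theta=g(\theta)$, and $H=\nabla g$. Take
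\begin{gather*}
  \widehat\T_m=1,\qquad \widehat\nabla\T_m=0,\\
  \widehat\R_m=g(\theta_m),\qquad \widehat\nabla\R_m=\nabla g(\theta_m)+\xi_m,
\end{gather*}
where the $\xi_m$ are independent, have mean zero, and satisfy
$\|\xi_m\|\le1$. Conditions (U), (A1), (A3) and (A4) all hold.

\subsection{The gradient need not tend to zero}

Let $\Theta=[0,1]$, $g(\theta)=\theta$, $\xi_m=0$, and $\alpha_m=1/(m+1)$.
Then (A2) holds, but $\nabla J_{\theta_m}=1/(1-\gamma)$ for every $m$.

\subsection{The iterates need not converge to a point}

Bounded gradient trajectories of smooth functions are known not to converge in
general~\cite{AMA}. The following stochastic example can be computed exactly.
Let $\Theta=[-2,2]^2$ and
\[
  g(u,v)=u\,b(v),\quad b(v)=e^{-1/v^2}\sin(1/v),\quad b(0)=0 .
\]
For $k\ge1$, Rolle's theorem gives
$v_k\in\big(\frac1{(k+1)\pi},\frac1{k\pi}\big)$ with $b'(v_k)=0$. The number
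$b(v_k)$ has sign $(-1)^k$ and modulus less than one. Put
$\delta_k=v_k-v_{k+1}$ and $p_k=\delta_k^{2/3}$. Since $0<\delta_k<k^{-2}$, we
have $p_k<1$ and $\sum_kp_k<\infty$.

Divide the iterations into consecutive finite phases $k=1,2,\dots$. The
learning rates of phase $k$ sum to $1/|b(v_k)|>1$. The last one is
$\delta_k^{1/3}$. The others are equal, and are so numerous that their squares
sum to at most $2^{-k}$. Then $\sum_m\alpha_m=\infty$ and
$\sum_m\alpha_m^2\le\sum_k(2^{-k}+p_k)<\infty$, so (A2) holds. Let $\xi_m=0$,
except that $\xi_m=(0,B_k-p_k)$ at the last iteration of phase $k$, where the
$B_k$ are independent Bernoulli$(p_k)$ variables.

Start at $\theta_0=(1,v_1)$ and consider the event that all $B_k$ are zero. It
has probability $\prod_k(1-p_k)>0$. On the line $v=v_k$, we have
$\nabla g=(b(v_k),0)$. So, by induction, phase $k$ starts on this line, moves
$u$ monotonically by exactly $(-1)^k$, and at its last iteration lowers $v$ by
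$\delta_k^{1/3}p_k=\delta_k$ to $v_{k+1}$. The projection never acts. At the
ends of the phases, $u$ equals $0,1,0,1,\dots$, so $\theta_m$ does not
converge. Its limit points form the segment $[0,1]\times\{0\}$, on which the
gradient is zero, in agreement with Theorem~\ref{thm:main}.

\section{Conclusions}

We have proved the RMC convergence theorem, with two necessary corrections,
from the mean value theorem and the convergence of nonnegative
supermartingales. Using all the Moreau envelopes together removes the need to
follow the iterates over intervals of time.

The proof of Theorem~\ref{thm:main} uses the model only through three facts:
$J$ is a positive constant times $f$, $\nabla f=H/\T^2$, and $\T\ge1$. It
therefore also covers the average reward version of RMC in~\cite{SM}, in which
$\R_\theta$ and $\T_\theta$ are the expected undiscounted reward and length of
a cycle and the performance is $\R_\theta/\T_\theta$.

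\end{document}
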